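\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\newcommand{\toff}{t_{\text{off}}}
\newcommand{\dtoff}{\tilde t_{\text{off}}}
\newcommand{\Tss}{T_s^{\text{ss}}}
\newcommand{\Tmin}{T_s^{\text{min}}}
\newcommand{\Tmax}{T_s^{\text{max}}}
\newcommand{\Vin}{V_{\text{in}}}
\newcommand{\Vout}{V_{\text{out}}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\newcommand{\hg}{\hat\gamma}

\begin{document}

\title{A Short Proof of a Large-Signal Stability Criterion\\ for Constant On-Time Buck Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-signal stability of a current-mode buck converter depends on the coupling between its inductor current ramp and its output voltage. Cui and Avestruz gave a stability criterion for a sampled-state model of the constant on-time converter with bounded off-time and sector-bounded sensor interference. Their proof uses dissipativity, two $\mathcal L_2$ gain estimates, the small-gain theorem, and zero-state observability. We prove the criterion, for the same model, with the triangle inequality. After one rescaling, each voltage sample is a convex combination of the preceding sample and two valley currents. Under the criterion and a constant current command, a weighted maximum of the current and voltage errors therefore contracts in every cycle. The argument also gives an exponential rate and removes the ratio of the shortest to the longest switching period from the criterion.
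\end{abstract}

\section{Introduction}
Current-mode converters with cycle-by-cycle control serve loads that need a response within a few switching periods. Their behavior on this time scale is described by the switching-synchronized sampled-state space (\emph{5S}) model \cite{5S}. Classical analysis of the current loop holds the inductor ramps fixed \cite{Redl}, although a large transient changes the output voltage and hence the ramps.

Cui and Avestruz \cite{CA} accounted for this effect by connecting a current block and a voltage block in feedback. Their main result \cite[Corollary~2]{CA} is a sufficient condition for global asymptotic stability of the constant on-time buck converter. They bound the $\mathcal L_2$ gain of the current block through a dissipativity theorem and a linear matrix inequality (LMI). They bound that of the voltage block through a change of state and a storage function. The small-gain theorem and zero-state observability complete the argument. This analysis is summarized in \cite[Appendix~A]{PartI}, and we know of no other proof of the criterion.

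We start from the same model and from the linear time-varying form of the voltage block found in \cite[(25)]{CA}. Our observation is that, when voltage is measured in a suitable unit, the three coefficients of this form sum to one \emph{in every cycle, whatever the off-time}. The stability proof then consists of two scalar inequalities. It needs no $\mathcal L_2$ estimate and invokes no external stability theorem.

The weighted maximum that we use is a standard Lyapunov function. Such functions occur in the theory of difference inclusions \cite{MP} and in Lyapunov versions of the small-gain theorem \cite{JMW}; our last step is an elementary instance of the latter construction. Related estimates appear in discrete Halanay inequalities \cite{LIF}, and weighted maxima have been used to design switching laws for the \'Cuk converter \cite{LPS}.

The remaining sections proceed as follows: (i) Section~II states the model and its assumptions; (ii) Section~III proves the criterion; (iii) Section~IV, which that proof does not use, recovers the $\mathcal L_2$ bounds of \cite{CA} for the buck converter; (iv) Section~V evaluates two published cases; (v) Section~VI concludes. We do not treat the separate proposition on boost converters that is stated without proof in \cite{CA}.

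\section{\emph{5S} Model of the Constant On-Time\\ Buck Converter}
\subsection{Converter and Definitions}
The model in this section is that of \cite{CA}. The converter has inductance $L$, capacitance $C$, load $R$, and on-time $\Ton$, all positive. A parameter $\lambda\in[0,1]$ locates the voltage sample $v[n]$ within the on-time. The input voltage $\Vin$ and the equilibrium output voltage $\Vout$, off-time $\Toff$, and valley current $I_v$ satisfy
\begin{equation}\label{eq:equil}
\Tss\triangleq\Ton+\Toff=\frac{\Vin}{\Vout}\Ton,\quad
I_v+\frac{M_1\Ton}{2}=\frac{\Vout}{R},
\end{equation}
where $M_1=(\Vin-\Vout)/L$. A tilde marks a deviation from equilibrium. We write $x[n]$ for the deviation of the one-cycle-delayed valley current, which is $\tilde i_v^p[n]$ in \cite{CA}.

The off-time $\toff[n]\ge0$ is assumed to stay between fixed limits, so that
\begin{equation}\label{eq:period}
0<\Tmin\le T_s[n]\triangleq\Ton+\toff[n]\le\Tmax .
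\end{equation}
With $\tau_1\triangleq RC$ and $\tau_2\triangleq L/R$, we introduce
\begin{subequations}\label{eq:scale}
\begin{align}
\frac1{R_e}&\triangleq\frac1R+\frac{\Ton}{2L},&
y[n]&\triangleq\frac{\tilde v[n]}{R_e},\\
c&\triangleq\frac{\Tss R_e}{L}=\frac{\Tss}{\tau_2+\Ton/2},&
s[n]&\triangleq\frac{T_s[n]}{R_eC}.
\end{align}
\end{subequations}
Let $s_{\min}\triangleq\Tmin/(R_eC)$ and $s_{\max}\triangleq\Tmax/(R_eC)$.

\subsection{Current Block Model}
The inductor and the comparator give \cite[(5)]{CA}
\begin{subequations}\label{eq:cur}
\begin{align}
x[n+1]&=x[n]+u[n]-p[n],\\
x[n+1]&=\tilde i_c[n]-\psi(\dtoff[n]).
\end{align}
\end{subequations}
Here $\tilde i_c$ is the deviation of the current command, $\psi$ is the deviation of the sensor interference, and
\begin{equation}
u[n]\triangleq-\frac{\Tss}{L}\tilde v[n]=-c\,y[n],\quad
p[n]\triangleq\frac{v[n]}{L}\dtoff[n].
\end{equation}
The interference is assumed to lie in a sector $[\ha,\hb]$, which means that
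\begin{equation}\label{eq:sector}
-\psi(\dtoff[n])=\delta[n]\,p[n]\ \text{ for some }\delta[n]\in[\ha,\hb].
\end{equation}
The number $\delta[n]$ may depend on time and state in any way. The command is constant, $\tilde i_c=0$, except in Section~IV-B.

The criterion of \cite{CA} is expressed through a number $g(\ha,\hb)$ defined by an LMI. It is the infimum of all $\hg>0$ for which some $P>0$ and $\Lambda\ge0$ make the quadratic form
\begin{align}\label{eq:lmi}
F(x,h,u)\triangleq{}&P(h^2-x^2)+x^2-\hg^2u^2\nonumber\\
&+\Lambda(h-\ha p)(\hb p-h),\quad p=x-h+u,
\end{align}
negative definite. We set $g=\infty$ if there is no such $\hg$.\footnote{This is the LMI \cite[(12)]{CA} for the system \cite[(17)]{CA}. The expansion printed as \cite[(19c)]{CA} differs in one entry and equals $F+\Lambda(1-\ha\hb)h^2$. When $\ha\hb\le1$, in particular for every sector containing zero, its negativity implies that of $F$, so our results hold for that reading too. The sign of $u$ is reversed in \cite[(18)]{CA}; our estimates use only $|u[n]|$.}

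\subsection{Voltage Block Model}
The charge balance on the capacitor is \cite[(9)]{CA}
\begin{subequations}\label{eq:volt}
\begin{equation}
C(\tilde v[n+1]-\tilde v[n])=\tilde Q_1+\tilde Q_2+\tilde Q_3-\tilde Q_{\text{out}},
\end{equation}
where, with a missing tilde restored in $\tilde Q_3$,
\begin{align}
\tilde Q_1={}&(1-\lambda)\Ton x[n]-\frac{(1-\lambda^2)\Ton^2}{2L}\tilde v[n],\\
\tilde Q_2={}&\frac{\toff[n]}{2}\Big(x[n]+x[n+1]-\frac{\Ton}{L}\tilde v[n]\Big)\nonumber\\
&+\Big(I_v+\frac{M_1\Ton}{2}\Big)\dtoff[n],\\
\tilde Q_3={}&\lambda\Ton x[n+1]-\frac{\lambda^2\Ton^2}{2L}\tilde v[n],\\
\tilde Q_{\text{out}}={}&\frac{T_s[n]}{R}\tilde v[n]+\frac{\Vout}{R}\dtoff[n].
\end{align}
\end{subequations}

A \emph{trajectory} is any sequence that satisfies \eqref{eq:period}, \eqref{eq:cur}, \eqref{eq:sector}, and \eqref{eq:volt} for all $n\ge0$. As in \cite{CA}, global stability refers to all trajectories of this model, with no smallness assumption on the initial error. Cycles in which a timer overrides the comparator equation are outside the model.

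\section{Stability Analysis of the Constant On-Time Buck Converter}
\subsection{Current Block}
For $\ha>-1/2$, define
\begin{equation}\label{eq:g0}
g_0\triangleq\max\Big\{\frac{-\ha}{1+2\ha},\,\hb\Big\},\qquad
\kappa\triangleq\frac{g_0}{1+g_0}.
\end{equation}
Since $\ha\le\hb$, we have $g_0\ge0$ and $0\le\kappa<1$.

\begin{proposition}\label{prop:cur}
If $\ha>-1/2$, the current block satisfies
\begin{equation}\label{eq:curstep}
|x[n+1]|\le\kappa\,|x[n]|+(1-\kappa)\,g_0\,|u[n]|.
\end{equation}
\end{proposition}
\begin{proof}
Write $\delta=\delta[n]>-1/2$. Eliminating $p[n]$ from \eqref{eq:cur} and \eqref{eq:sector} gives
\begin{equation}\label{eq:solved}
x[n+1]=\frac{\delta}{1+\delta}\,(x[n]+u[n]).
\end{equation}
If $\delta\ge0$, then $\delta\le g_0$. If $\delta<0$, then $-\delta\le-\ha\le g_0(1+2\ha)\le g_0(1+2\delta)$. In each case the inequality rearranges to $|\delta|/(1+\delta)\le\kappa$. Finally, $\kappa=(1-\kappa)g_0$.
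\end{proof}

\subsection{Voltage Block}
\begin{proposition}\label{prop:volt}
The voltage block satisfies
\begin{equation}\label{eq:convex}
y[n+1]=(1-s[n])\,y[n]+a[n]\,x[n]+b[n]\,x[n+1],
\end{equation}
where $a[n],b[n]\ge0$ and $a[n]+b[n]=s[n]$. If $\Tmax\le R_eC$, the right side is therefore a convex combination.
\end{proposition}
\begin{proof}
Add the charges in \eqref{eq:volt}. The terms in $\dtoff[n]$ cancel by \eqref{eq:equil}, and the terms in $\tilde v[n]$ total
\[
-\Big(\frac{\Ton^2+\Ton\toff[n]}{2L}+\frac{T_s[n]}{R}\Big)\tilde v[n]=-T_s[n]\,y[n].
\]
Division by $R_eC$ gives \eqref{eq:convex} with
\begin{equation}\label{eq:ab}
\begin{aligned}
a[n]&=\frac{(1-\lambda)\Ton+\toff[n]/2}{R_eC},\\
b[n]&=\frac{\lambda\Ton+\toff[n]/2}{R_eC}.
\end{aligned}
\end{equation}
These are nonnegative, and their sum is $s[n]$.
\end{proof}

\subsection{Overall System}
\begin{theorem}\label{thm:main}
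Suppose that
\begin{equation}\label{eq:crit}
\ha>-\tfrac12,\qquad c\,g_0<1,\qquad \Tmax\le R_eC.
\end{equation}
Fix any $\theta$ with $cg_0<\theta<1$, and put
\begin{align}
\mathcal V[n]&\triangleq\max\{|x[n]|/\theta,\ |y[n]|\},\\
\rho&\triangleq\max\Big\{\kappa+(1-\kappa)\frac{cg_0}{\theta},\ 1-(1-\theta)s_{\min}\Big\}.
\end{align}
Then $\rho<1$, and every trajectory with $\tilde i_c=0$ satisfies $\mathcal V[n]\le\rho^n\mathcal V[0]$. Thus the equilibrium is globally exponentially stable.
\end{theorem}
\begin{proof}
Both entries defining $\rho$ are less than one, because $cg_0<\theta<1$, $\kappa<1$, and $s_{\min}>0$. We have $|x[n]|\le\theta\mathcal V[n]$ and $|u[n]|=c|y[n]|\le c\mathcal V[n]$, so \eqref{eq:curstep} gives
\begin{equation}\label{eq:step1}
|x[n+1]|\le\big(\kappa\theta+(1-\kappa)cg_0\big)\mathcal V[n]\le\rho\,\theta\,\mathcal V[n].
\end{equation}
Both currents in the convex combination \eqref{eq:convex} are now at most $\theta\mathcal V[n]$ in magnitude, so
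\begin{equation}\label{eq:step2}
|y[n+1]|\le\big(1-s[n]+\theta s[n]\big)\mathcal V[n]\le\rho\,\mathcal V[n].
\end{equation}
Hence $\mathcal V[n+1]\le\rho\mathcal V[n]$, and $\mathcal V$ is a norm of $(x,\tilde v)$.
\end{proof}

To obtain the published criterion, it remains to check that its hypotheses imply \eqref{eq:crit}. The LMI enters only here, because it is part of the statement.

\begin{corollary}[Cui and Avestruz {\cite[Corollary~2]{CA}}]\label{cor:CA}
The constant on-time buck converter of Section~II is globally asymptotically stable if
\begin{align}
g(\ha,\hb)&<\Big(\tau_2+\frac{\Ton}{2}\Big)\frac{\Tmin}{\Tmax}\frac1{\Tss},\label{eq:CA1}\\
\Tmax\Big(1+\frac{\Ton}{2\tau_2}\Big)&<\tau_1.\label{eq:CA2}
\end{align}
\end{corollary}
\begin{proof}
By \eqref{eq:CA1}, $g$ is finite. Take any admissible $P,\Lambda,\hg$ in \eqref{eq:lmi}. At each of the following three points, $p=1$ and $h\in\{\ha,\hb\}$, so the point is nonzero and the term in $\Lambda$ vanishes:
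\begin{align*}
0&>F(1+\ha,\ha,0)=(1+\ha)^2-P(1+2\ha),\\
0&>F(-\ha,\ha,1+2\ha)=\ha^2-\hg^2(1+2\ha)^2,\\
0&>F(\hb,\hb,1)=\hb^2-\hg^2.
\end{align*}
The first line forces $\ha>-1/2$, and the other two then give $\hg>g_0$. Thus $g_0\le g$, and \eqref{eq:CA1} yields $cg_0<\Tmin/\Tmax\le1$. Condition \eqref{eq:CA2} is the same as $\Tmax<R_eC$. Theorem~\ref{thm:main} applies.
\end{proof}

The factor $\Tmin/\Tmax$ arises in \cite{CA} because the charging terms are bounded at the longest period and the decay term at the shortest. In \eqref{eq:step2}, both carry the same $s[n]$, and the factor does not appear.

\section{$\mathcal L_2$ Performance of the Constant On-Time Buck Converter}
The proof in \cite{CA} also yields a gain bound for each block and finite-gain stability of the loop. These follow from the one-cycle estimates above as well.

\subsection{Current and Voltage Blocks}
Let $\Gamma_{v\to i}$ be the $\mathcal L_2$ gain of the current block from $\tilde v$ to $x$, and $\Gamma_{i\to v}$ that of the voltage block from $x$ to $\tilde v$.

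\begin{proposition}\label{prop:gains}
(i) If $\ha>-1/2$, then $\Gamma_{v\to i}\le g_0\Tss/L$.

(ii) If $\Tmax\le R_eC$, then $\Gamma_{i\to v}\le R_e\sqrt{\Tmax/\Tmin}$.
\end{proposition}
\begin{proof}
Convexity of the square, applied to \eqref{eq:curstep} and to \eqref{eq:convex}, gives respectively
\begin{align*}
x^2[n+1]&\le\kappa x^2[n]+(1-\kappa)g_0^2u^2[n],\\
y^2[n+1]&\le(1-s_{\min})y^2[n]+\bar a x^2[n]+\bar b x^2[n+1].
\end{align*}
Here $\bar a$ and $\bar b$ are the values of \eqref{eq:ab} at $\toff[n]=\Tmax-\Ton$, so $\bar a+\bar b=s_{\max}$. Sum over $0\le n\le N$, drop the nonnegative terminal term, and let $N\to\infty$:
\begin{align*}
(1-\kappa)\|x\|_2^2&\le x^2[0]+(1-\kappa)g_0^2\|u\|_2^2,\\
s_{\min}\|y\|_2^2&\le y^2[0]+s_{\max}\|x\|_2^2.
\end{align*}
Substituting $u=-\Tss\tilde v/L$ and $y=\tilde v/R_e$ gives the bounds.
\end{proof}

Since $g_0\le g$, part (i) implies \cite[Corollary~1]{CA}. Part (ii) improves \cite[Theorem~2]{CA}, whose bound is $R_e\Tmax/\Tmin$. The hypothesis of (ii) is also used there, in \cite[(26a)]{CA}.

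\subsection{Overall System}
\begin{proposition}
Assume \eqref{eq:crit}. Let the command vary, let the current block be driven by $y+d_1$, and let the voltage block be driven by $x+d_2$, with \eqref{eq:period} and \eqref{eq:sector} still in force. Then the $\mathcal L_2$ gain from $(\tilde i_c,d_1,d_2)$ to $(x,y)$ is finite.
\end{proposition}
\begin{proof}
The command adds $\tilde i_c[n]/(1+\delta)$ to \eqref{eq:solved}, where $1+\delta>1/2$. Since $cg_0<1$, the bound \eqref{eq:step1} increases by at most $2|\tilde i_c[n]|+|d_1[n]|$. Since $a[n],b[n]\le1$, the bound \eqref{eq:step2} then increases by at most
\[
e[n]\triangleq2|\tilde i_c[n]|+|d_1[n]|+|d_2[n]|+|d_2[n+1]|.
\]
Thus $\mathcal V[n+1]\le\rho\mathcal V[n]+e[n]/\theta$. The triangle inequality on finite horizons gives $(1-\rho)\|\mathcal V\|_2\le\mathcal V[0]+\|e\|_2/\theta$.
\end{proof}

\section{Numerical Comparison}
By \eqref{eq:g0}, the first two conditions in \eqref{eq:crit} are equivalent to
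\begin{equation}\label{eq:explicit}
-\frac{1}{2+c}<\ha\le\hb<\frac1c,
\end{equation}
so no LMI solver is required. Table~\ref{tab:cases} evaluates \eqref{eq:crit} for the two cases of \cite{CA}, in which $\Vin=12$\,V, $\Vout=2.2$\,V, $L=240$\,nH, $C=100\,\mu$F, and $\Ton=100$\,ns. We ran no new simulations. In both cases the permitted range of $\ha$ is wider than the reported one. It excludes the value found unstable in \cite{CA} and includes the value found stable. We do not claim that \eqref{eq:crit} is necessary.

\begin{table}[tb]
\caption{Sufficient Stability Limits (Ours Rounded Down)}
\label{tab:cases}
\centering
\begin{tabular}{lcc}
\toprule
&\textbf{Case 1}&\textbf{Case 2}\\
\midrule
Load $R$&$0.4\,\Omega$&$0.05\,\Omega$\\
$|\ha|$ simulated in \cite{CA}&0.48 (unstable)&0.30 (stable)\\
Limit on $|\ha|$ reported in \cite{CA}&0.24&0.44\\
\midrule
Limit on $-\ha$ from \eqref{eq:explicit}&0.35&0.47\\
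Limit on $\hb$ from \eqref{eq:explicit}&1.19&8.89\\
Limit $R_eC$ on $\Tmax$&$36.9\,\mu$s&$4.94\,\mu$s\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
In the \emph{5S} model of the constant on-time buck converter, the scaled voltage update is a weighted average whenever the switching period is at most $R_eC$. Together with a scalar bound on the current update, this fact proves the criterion of Cui and Avestruz. For $\Tmax\le R_eC$ and a constant command, it gives exponential stability throughout the sector \eqref{eq:explicit}, which depends only on $L/R$, the on-time, and the steady-state period. The shortest period enters only the guaranteed rate of convergence.

\end{document}
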